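# Recovering arithmetic progressions from their union

Claude

*Autonomous unpublished manuscript*

## Introduction.

Let $\sigma(x)=\tanh(x/2)$. The poles of a neuron $t\mapsto\sigma(\omega t+\theta)$ form an arithmetic progression in $\mathbb C$. When several neurons are added, their progressions are superimposed, and poles that belong to two or more of them may cancel. In his proof that a generic neural net is determined by its output, Fefferman [F] has to undo this superposition at every layer.

His tool is the Deconstruction Lemma [F, Section II.B]. It recovers $D$ progressions, with differences $\omega_1,\dots,\omega_D$, from an approximate union of them. The hypothesis is essentially that

(1) for $j\ne j'$, the ratio $\omega_j/\omega_{j'}$ is not a fraction $p/q$ with $1\le q\le Q$,

where $Q=100D^2$. This is the source of the arithmetic condition on the weights in [F]. We determine how far $Q$ can be lowered.

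(2) *For every $D\ge3$, the value $Q=D-2$ is too small.* There are two different families of $D$ progressions which satisfy (1) and have exactly the same union.

(3) *For every sufficiently large $D$, the value $Q=D-1$ is enough.* All the conclusions of the Deconstruction Lemma hold for any two families of at most $D$ progressions which satisfy (1).

In [F] the two families need not have a common bound on their sizes, and each satisfies (1) with its own $Q$. For that form of the lemma we show that $100D^2$ may be replaced by $(1+\varepsilon)D+C_\varepsilon$, for all $D$. By (2), the coefficient $1$ is best possible.

These statements have content even for exact unions of sets of integers. For large $D$, a subset of $\mathbb Z$ has at most one representation as a union of at most $D$ residue classes whose moduli satisfy

$$\frac{n_j}{\gcd(n_j,n_{j'})}\ge D,\qquad j\ne j' .$$

This becomes false if the right-hand side is lowered by one.

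The example (2) takes a few lines. The work lies in showing that no better example exists, and we now describe how this is done.

Suppose two families $\mathcal A\ne\mathcal B$ have a common approximate union. After a reduction, their members are residue classes, and each class that belongs to only one family is covered by the remaining classes. A class $Y$ covers at most a fraction $\gcd(n_X,n_Y)/n_Y$ of a class $X$. Within one family these fractions are small. Between the families they need not be: two members of $\mathcal B$ may cover a member of $\mathcal A$. The argument of [F] examines one progression at a time, and the square in $100D^2$ arises when two such fractions are compared.

We treat all the classes at once. The matrix of covering fractions is conjugate to the symmetric matrix

$$\frac{\gcd(n_X,n_Y)}{\sqrt{n_Xn_Y}} . \tag{4}$$

We prove that, once the diagonal and one matching are deleted, its operator norm tends to zero as $D\to\infty$. The reason is that the norm can be large only if many ratios of moduli are essentially primes of size $D$, and there are too few such primes. It follows that $\mathcal A$ and $\mathcal B$ have $(1-o(1))D$ members in common. This gives the asymptotic result.

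The exact result needs a second idea. If a class $Y$ is to fill the gaps which the common classes leave in $X$, then many common classes must miss $Y$. But then $Y$ has large gaps of its own. We turn this into a linear inequality between the sizes of the gaps, and finer estimates for (4) show that the inequality has no solution.

We know of no earlier improvement of the Deconstruction Lemma. For real tanh nets, Vlačić and Bölcskei [VB] removed the arithmetic hypothesis from the uniqueness theorem of [F] by a different argument, which does not recover general progressions from their union. Our results therefore do not enlarge the class of real nets known to be identifiable. They show what can be read off from the positions of the poles alone; see (I.B.3).

The quantity $n_j/\gcd(n_j,n_{j'})$ is familiar from Graham's conjecture, settled in [BS]. The work of Hough [H] and of Balister, Bollobás, Morris, Sahasrabudhe and Tiba [BBMST] restricts coverings with distinct moduli, whereas the coverings induced here may repeat a modulus. For unrestricted sets of integers the norm of (4) is unbounded [ABS]. Sets with many large greatest common divisors were studied by Koukoulopoulos and Maynard [KM] and by Green and Walker [GW]. We do not use these results. We do borrow three standard devices: the counting of common neighbors from [KST], the pentagonal inequality for $\ell^1$ metrics [DL], and the correlation argument behind the lopsided local lemma [ES], [MT].

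We have not determined whether (3) holds for small $D$, or whether $D-1$ suffices when each family has its own bound.

## I. Statement of the Main Results.

### A. Definitions.

For $\omega,\beta\in\mathbb C$ with $\omega\neq0$, the *progression* with difference $\omega$ through $\beta$ is $\Pi(\omega,\beta)=\beta+\omega\mathbb Z$. The next two notions are taken from [F].

(1) A set $E$ is an *approximate union* of $E_1,\dots,E_D$ if it is contained in their union and contains every point that lies in exactly one of them.

(2) A set $E\subset\mathbb C$ *approximates* a progression $\Pi$ if, for each $\delta>0$, only finitely many points of either set are at distance $\ge\delta$ from the other.

(3) **Definition.** Let $N\ge2$ be an integer. Progressions $\Pi(\omega_j,\beta_j)$, $1\le j\le D$, are *$N$-separated* if $\omega_j/\omega_{j'}\ne p/q$ whenever $j\ne j'$, $p,q\in\mathbb Z$ and $1\le q<N$.

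In particular, separated progressions are distinct. Our theorems concern the following situation.

(4) $E$ is an approximate union of $E_1,\dots,E_D$, and also of $\widetilde E_1,\dots,\widetilde E_{\widetilde D}$. Each $E_j$ approximates a progression $\Pi_j$, and each $\widetilde E_j$ approximates a progression $\widetilde\Pi_j$.

The conclusion of the Deconstruction Lemma is as follows.

(5) We have $D=\widetilde D$, and $\Pi_j=\widetilde\Pi_j$ for all $j$ after renumbering. Moreover, for each $j$ there is a sequence of points tending to infinity which lie in $E_j\cap\widetilde E_j$, and in no $E_i$ or $\widetilde E_i$ with $i\ne j$.

### B. The Main Theorems.

(1) **Theorem.** *There is an absolute constant $N_0$ with the following property. Assume* (A.4). *If $N\ge N_0$, if $D,\widetilde D\le N$, and if both families $(\Pi_j)$, $(\widetilde\Pi_j)$ are $N$-separated, then* (A.5) *holds.*

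*For every $N\ge3$, the conclusion can fail for two $(N-1)$-separated families with $D=\widetilde D=N$.*

(2) **Theorem.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon\geq 2$ with the following property. Assume* (A.4), *with $D$ and $\widetilde D$ arbitrary. Suppose $(\Pi_j)$ is $\lceil(1+\varepsilon)D+C_\varepsilon\rceil$-separated and $(\widetilde\Pi_j)$ is $\lceil(1+\varepsilon)\widetilde D+C_\varepsilon\rceil$-separated. Then* (A.5) *holds.*

(3) **Corollary.** *Let $N\ge N_0$. Consider sums $\sum_j c_j\,\sigma(\omega_jt+\theta_j)$ of at most $N$ terms, with complex parameters and $c_j,\omega_j\neq0$. Suppose no ratio $\omega_j/\omega_{j'}$, $j\ne j'$, is a fraction with denominator at most $N-1$. Within this class, the set of poles of the sum determines the neurons $\sigma(\omega_jt+\theta_j)$ up to order and sign. This is false with $N-2$ in place of $N-1$.*

PROOF. The $j^{\rm th}$ neuron has its poles on $\Pi(2\pi i/\omega_j,(\pi i-\theta_j)/\omega_j)$, and this progression determines the neuron up to sign. The poles of the sum form an approximate union of these progressions, so Theorem (1) applies.

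Conversely, every progression arises from a neuron. If $c_j=\omega_j$, every term has residue $2$ at each of its poles, so no pole cancels. The example below now gives the last assertion.

### C. The Example.

Fix $N\ge3$ and distinct primes $r_0,\dots,r_{N-1}>N$. Set

$$\Pi_j=\widetilde\Pi_j=j+\frac{N-1}{r_j}\,\mathbb Z\quad(1\le j\le N-1),\qquad \Pi_N=\mathbb Z,\qquad\widetilde\Pi_N=r_0\mathbb Z .$$

Within either family, the ratios of the differences are of the form $r_i/r_j$, $r_j/(N-1)$ or $r_0r_j/(N-1)$, or are reciprocals of these. They are all in lowest terms, so both families are $(N-1)$-separated.

For $j<N$ we have $\Pi_j\supset j+(N-1)\mathbb Z$. Hence $\Pi_1,\dots,\Pi_{N-1}$ already cover $\mathbb Z$, and the two families have the same union. Taking $E_j=\Pi_j$ and $\widetilde E_j=\widetilde\Pi_j$ proves the second half of Theorem B.1.

## II. Reduction to Residue Classes.

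### A. Conflicts.

A *class* will mean a residue class $X\subset\mathbb Z$, and $n_X$ denotes its modulus. We write $\mu_X(G)$ for the relative density in $X$ of a periodic set $G$, and we put

$$q(X,Y)=\frac{n_Y}{\gcd(n_X,n_Y)} .$$

Thus $n_Y/n_X=q(X,Y)/q(Y,X)$ in lowest terms. We have

(1) $\mu_X(Y)=1/q(X,Y)$ if $X$ meets $Y$, and

(2) $q(X,Z)\le q(X,Y)\,q(Y,Z)$.

(3) **Definition.** Let $2\le N\le\widetilde N$. A *conflict of type $(N,\widetilde N)$* is a pair of sets of classes $\mathcal A\ne\mathcal B$ such that

(a) $|\mathcal A|\le N$, and $q(X,Y)\ge N$ for all distinct $X,Y\in\mathcal A$;

(b) $|\mathcal B|\le\widetilde N$, and $q(X,Y)\ge\widetilde N$ for all distinct $X,Y\in\mathcal B$;

(c) each member of $\mathcal A\triangle\mathcal B$ is covered by the other members of $\mathcal A\cup\mathcal B$.

The *defect* of the conflict is $\kappa=1-|\mathcal A\cap\mathcal B|/N$.

(4) **Proposition.** *The defect of a conflict of type $(N,\widetilde N)$ is bounded by a function of $N$ alone, which tends to zero as $N\to\infty$.*

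(5) **Proposition.** *For large $N$ there is no conflict of type $(N,N)$.*

These are proved in Section IV. Here we deduce the main theorems from them.

### B. Removing the Approximations.

Call $\Pi(\omega,\beta)$ and $\Pi(\omega',\beta')$ *commensurable* if $\beta+\omega\mathbb Q=\beta'+\omega'\mathbb Q$. Finitely many commensurable progressions can be turned into residue classes by one affine map of $\mathbb C$. The next lemma uses the case analysis of [F, Section II.C].

(1) **Lemma.** *Assume* (I.A.4), *and let $\mathcal P$ be the set of all the $\Pi_i$ and $\widetilde\Pi_i$. Suppose $\Pi_j$ is not covered by the other members of $\mathcal P$ commensurable with it. Then $E_j$ contains a sequence tending to infinity which avoids every $E_i$ with $\Pi_i\ne\Pi_j$ and every $\widetilde E_i$ with $\widetilde\Pi_i\ne\Pi_j$.*

PROOF. We may assume that the members commensurable with $\Pi_j$ are residue classes, with a common period $\Lambda$. Pick an uncovered $x\in\Pi_j$. The points $x+\Lambda k$, $k\in\mathbb Z$, are at distance at least $1$ from the other commensurable members.

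Let $\Pi(\omega,\beta)\in\mathcal P$ be incommensurable with $\Pi_j$. Consider the set of $k$ for which $x+\Lambda k$ is within $\delta$ of $\Pi(\omega,\beta)$. If $\Pi(\omega,\beta)\not\subset\mathbb R$, this set is finite for small $\delta$. If $\Pi(\omega,\beta)\subset\mathbb R$ and $\omega$ is rational, then $\beta$ is irrational and the set is empty for small $\delta$. In the remaining case, its density tends to zero with $\delta$, by Weyl's equidistribution theorem.

Hence, for some $\delta>0$, infinitely many points of $\Pi_j$ are at distance at least $\delta$ from all other members of $\mathcal P$. All but finitely many of them have a point of $E_j$ within $\delta/2$. By (I.A.2), all but finitely many of these points of $E_j$ avoid the sets in question.

PROOF OF THEOREMS I.B.1 AND I.B.2, ASSUMING (A.4) AND (A.5). Suppose $\Pi_j$ is not among the $\widetilde\Pi_i$. If Lemma (1) applied, it would give points of $E$ outside $\bigcup\widetilde E_i$, which is impossible. So $\Pi_j$ is covered by the other members of $\mathcal P$ commensurable with it. The same holds with the families interchanged.

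If the families differ, we may therefore restrict them to a suitable commensurability class and obtain a conflict. In Theorem I.B.1 it has type $(N,N)$, contradicting (A.5). In Theorem I.B.2 we may assume $D\le\widetilde D$, and we take $N,\widetilde N$ to be the two separation parameters. Then $N\ge C_\varepsilon$ and $\kappa\ge1-D/N\ge\varepsilon/(1+\varepsilon)$. This contradicts (A.4) if $C_\varepsilon$ is large.

So we may assume $D=\widetilde D$ and $\Pi_j=\widetilde\Pi_j$. The other commensurable members cover at most a fraction $(D-1)/N<1$ of $\Pi_j$, and Lemma (1) applies. The resulting points lie in $E$, and hence in $\widetilde E_j$. This proves (I.A.5).

## III. The Matrix of Heights.

### A. Preliminaries.

For positive rationals $x,y$ with $x/y=a/b$ in lowest terms, define the *height* $h(x,y)=ab$. If $v_P$ is the valuation at the prime $P$, then

$$\log h(x,y)=\sum_P|v_P(x)-v_P(y)|\log P . \tag{1}$$

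In particular, $h(x,z)\le h(x,y)h(y,z)$. Call a set of positive rationals *$N$-spaced* if $h(y,y')\ge N^2$ for any two distinct elements. Then

(2) for any $z$, an $N$-spaced set has at most one element $y$ with $h(y,z)<N$.

We will use Chebyshev's bound $O(x/\log x)$ for the number of primes up to $x$, and the bound $\tau(n)=O_\delta(n^\delta)$ for the number of divisors. The letter $C$ denotes absolute constants.

(3) **Lemma.** *Fix $T\ge2$, and let $z$ be a positive rational. An $N$-spaced set has $O_T(N/\log N)$ elements $y$ with $h(y,z)\le TN$. All but $O_T(\sqrt N/\log N)$ of them satisfy*

$$h(y,z)=sP,\qquad\text{with $s\le T$ an integer and $P\ge N/T$ a prime.} \tag{4}$$

PROOF. We may take $z=1$. By (2), we may discard any element with $h(y,1)<N$. If $y=a/b$ and $y'=a'/b'$ are two remaining elements, in lowest terms, then

$$N^2\le h(y,y')=\frac{ab\,a'b'}{\big(\gcd(a,a')\gcd(b,b')\big)^2}.$$

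Hence $\gcd(a,a')\gcd(b,b')\le T$. So a pair $(a_0,b_0)$ with $a_0b_0>T$ satisfies $a_0\mid a$ and $b_0\mid b$ for at most one element $a/b$.

Write $ab=sP$, with $P$ the largest prime factor. If $s>T$, then $s$ has a divisor $d>T$ which is either a prime $\le\sqrt{TN}$ or at most $T^2$. Write $d=a_0b_0$ with $a_0\mid a$ and $b_0\mid b$. There are $O_T(\sqrt N/\log N)$ such pairs, hence at most that many elements with $s>T$.

The other elements satisfy (4). Only $O_T(N/\log N)$ rationals of height at most $TN$ do so.

Next, define the *median* $z$ of $x,x',y$ by taking $v_P(z)$ to be the median of the three valuations, for each $P$. From (1) we get the following facts.

(5) $h(x,y)\,h(x',y)=h(x,x')\,h(y,z)^2$.

(6) Given $x$ and $x'$, there are at most $\tau(h(x,x'))$ possible medians.

(7) If $P\mid h(y,z)$, then for one choice of sign the number $y^\#=yP^{\pm1}$ satisfies both $h(x,y^\#)=h(x,y)/P$ and $h(x',y^\#)=h(x',y)/P$.

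We also need the pentagonal inequality

$$h(x,x')\prod_{1\le i<j\le3}h(y_i,y_j)\le\prod_{i=1}^3h(x,y_i)\,h(x',y_i). \tag{8}$$

To verify it, note from (1) that $\log h$ is a positive combination of cut metrics, one for each condition $v_P\ge k$. Suppose a cut has $u$ of the $x$'s and $w$ of the $y$'s on one side. It separates $u(2-u)+w(3-w)$ of the pairs on the left of (8), and $u(3-w)+w(2-u)$ of the pairs on the right. The second number exceeds the first by $(w-u)(w-u-1)\ge0$.

Finally, we recall some facts about the operator norm $\|\cdot\|$ of a nonnegative matrix. It is monotone in the entries. Its square is at most the sum of the squared entries, and at most the largest row sum times the largest column sum. Applying the last bound to $GG^t$ gives the following.

(9) Suppose a $0$–$1$ matrix $G$ has $a$ rows, each with at most $\Delta$ ones, and any two rows have at most $k$ ones in common. Then $\|G\|^2\le\Delta+ak$.

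### B. The Norm Estimates.

Let $2\le N\le\widetilde N$. Let $A$ be $N$-spaced with $|A|\le N$, and let $B$ be $\widetilde N$-spaced with $|B|\le\widetilde N$. The sets may overlap or coincide.

For an interval $J$, let $G_J$ be the $A\times B$ matrix with entry $1$ where $h(x,y)\in J$ and $0$ elsewhere. Let $K_J$ have entries $h(x,y)^{-1/2}G_J(x,y)$. Thus

$$\|K_J\|^2\le\|G_J\|^2/\inf J .$$

(1) **Lemma.** (a) *If $J\subset[1,\widetilde NN^{1/3})$, then any two rows of $G_J$ have at most two ones in common, and $\|G_J\|^2\le|B|+2|A|$.*

(b) *If $J\subset[1,\widetilde NN)$, then $\|G_J\|^2\le|B|+C|A|\widetilde N^{1/100}$.*

PROOF. (a) Three common ones would make the right side of (A.8) smaller than $\widetilde N^6N^2$, while the left side is at least this large. Now use (A.9).

(b) Suppose the rows $x\ne x'$ both have a one in column $y$, and let $z$ be the median. By (A.5), $h(y,z)<\widetilde N$. Hence $z$ determines $y$, by (A.2). Since $h(x,x')\le\widetilde N^4$, there are at most $C\widetilde N^{1/100}$ medians, by (A.6). Again use (A.9).

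(2) **Proposition.** *There is a nonincreasing function $\eta(N)$, tending to zero as $N\to\infty$, such that $\|K_{[N,\infty)}\|\le\eta(N)$ for all $\widetilde N,A,B$ as above.*

PROOF. Fix $T\ge2$ and let $N$ be large in terms of $T$. Below, $o(1)$ tends to zero as $N\to\infty$ with $T$ fixed, uniformly in $\widetilde N,A,B$. We split $[N,\infty)$ into six intervals, and show that each has

$$\|K_J\|^2\le 3/T+o(1). \tag{3}$$

Since $T$ is arbitrary, this proves the proposition. (We may put $\eta(N)=\infty$ for small $N$.)

*CASE* 1: $J=[N,\widetilde N)$. By (A.2), each row has at most one nonzero entry, so the columns are orthogonal. Apply (A.3) to $A$. In each column, $O_T(N/\log N)$ entries have height at most $TN$, and the square of each is at most $1/N$. The squares of the remaining entries sum to at most $1/T$.

*CASE* 2: $J=[\widetilde N,T\widetilde N]$. By (A.3), each row of $G_J$ has $o(\widetilde N)$ ones. So (1a) and (A.9) give $\|K_J\|^2\le o(1)+2N/\widetilde N$. This proves (3) if $\widetilde N\ge TN$.

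Suppose instead that $\widetilde N<TN$, and put $U=T^2$. Both sets are $N$-spaced, and all heights in $J$ are at most $UN$. Write $G_J=G+G'$, where $G$ keeps the pairs of height $sP$ with $s\le U$ and $P\ge N/U$ prime. By (A.3), all row and column sums of $G'$ are $o(\sqrt N)$. Hence $\|G'\|=o(\sqrt N)$.

The $(x,y)$ entry of $GG^tG$ counts walks of three steps from $x$ to $y$. Each step multiplies by a factor $P^{\pm1}$, with $U<N/U\le P\le UN$, and by a rational of height at most $U$.

If no two of the three factors $P^{\pm1}$ cancel, then $y/x$ determines them up to order. There are $O_T(1)$ such walks. If two of them cancel, then $h(x,y)\le U^4N$, and $y/x$ determines the third factor. Choosing the cancelled prime, we find $O_T(N/\log N)$ such walks. Therefore, by (1a),

$$\|G\|^3=\|GG^tG\|\le O_T(N)+O_T\Big(\frac N{\log N}\Big)\,\|G_{[1,U^4N]}\|=O_T\Big(\frac{N^{3/2}}{\log N}\Big).$$

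So $\|G_J\|=o(\sqrt N)$ and $\|K_J\|=o(1)$.

*CASE* 3: $J=(T\widetilde N,\widetilde NN^{1/3})$. Here (1a) gives $\|K_J\|^2\le3/T$.

*CASE* 4: $J=[\widetilde NN^{1/3},\widetilde NN)$. Here (1b) gives $\|K_J\|^2\le N^{-1/3}+CN^{2/3}\widetilde N^{-99/100}=o(1)$.

*CASE* 5: $J=[\widetilde NN,T\widetilde NN]$. We count the triples $(x,x',y)$ with $x\ne x'$ and $G_J(x,y)=G_J(x',y)=1$. By (A.5), the median satisfies $h(y,z)\le T\widetilde N$. Given $x$ and $x'$, there are $O_T(\widetilde N^{1/100})$ medians. Apply (A.3) to $B$ at each of them. Apart from $O_T(N^2\widetilde N^{51/100})$ triples, we find that $h(y,z)$ has a prime factor $P\ge\widetilde N/T$.

To count the remaining triples, first choose $x$ and $y$. By (A.7), $P$ divides $h(x,y)\le T\widetilde N^2$. So there are at most two choices of $P$, and at most four of $y^\#$. Also $h(x',y^\#)\le T^2N$. By (A.3), applied to $A$, there are $O_T(N/\log N)$ choices of $x'$.

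In all there are $o(N^2\widetilde N)$ triples, and this remains true if we allow $x=x'$. By the Cauchy–Schwarz inequality, $G_J$ has $o(N\widetilde N)$ ones. Summing the squared entries gives $\|K_J\|^2=o(1)$.

*CASE* 6: $J=(T\widetilde NN,\infty)$. The squared entries sum to at most $1/T$.

Thus (3) holds in every case.

## IV. Proof of the Main Theorems.

### A. The Gaps Left by the Common Classes.

It remains to prove Propositions II.A.4 and II.A.5. Fix a conflict of type $(N,\widetilde N)$, with defect $\kappa$. The letter $\Gamma$ will always denote a member of $\mathcal A\cap\mathcal B$. Let $F$ be the set of integers that lie in no $\Gamma$. For any class $W$, put

$$m(W)=1-\frac{\#\{\Gamma:\ \Gamma\cap W\ne\varnothing\}}N .$$

Thus $\kappa\le m(W)\le1$, and enlarging $W$ cannot increase $m(W)$.

In this subsection, $S$ is a class with the same modulus as some member of $\mathcal A\triangle\mathcal B$, and $f=\mu_S(F)$. Then $\mu_S(\Gamma)\le1/N$ for all $\Gamma$, so

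$$f\ge1-\sum_\Gamma\mu_S(\Gamma)\ge m(S)\ge\kappa . \tag{1}$$

We give two bounds for the part of $F\cap S$ that one class can cover.

(2) **Lemma.** *For every class $W$, we have $\mu_S(F\cap W)\le\mu_S(W)\,\big(f+m(W)\big)$.*

PROOF. We may assume $W$ meets $S$. Work modulo a common multiple $\prod P^{e_P}$ of all the moduli, and describe an integer by its first $e_P$ digits in base $P$, for each $P$. By the Chinese remainder theorem, these digits are independent and uniformly distributed. A class prescribes some of the digits. Two classes meet exactly when they agree on the digits that both prescribe.

Let $\psi$ overwrite the digits prescribed by $W$ with their prescribed values. It maps $S$ onto $S\cap W$, with fibres of equal size. Also, $\psi(\Gamma)\subset\Gamma$ whenever $\Gamma$ meets $W$.

Let $F'\supset F$ be the complement of the union of those $\Gamma$ that meet $W$. Then $\psi(x)\in F'$ implies $x\in F'$. Therefore

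$$\mu_{S\cap W}(F)\le\mu_{S\cap W}(F')\le\mu_S(F')\le f+\sum_{\Gamma\cap W=\varnothing}\mu_S(\Gamma)\le f+m(W).$$

(3) **Lemma.** *If $Y\in\mathcal A\triangle\mathcal B$ and $p=q(Y,S)$, then $\mu_S(F\cap Y)\le2\,(2p-1)!\;\mu_S(Y)\,f$.*

PROOF. We may assume $Y$ meets $S$. Call $\Gamma$ *heavy* if $\mu_S(\Gamma)>1/(2N)$, and *light* otherwise. By (1),

$$\sum_{\Gamma\text{ light}}\mu_S(\Gamma)\le\sum_{\Gamma}\Big(\frac1N-\mu_S(\Gamma)\Big)\le f .$$

So the complement $F_0\supset F$ of the union of the heavy classes satisfies $\mu_S(F_0)\le2f$.

Let $\Gamma$ be heavy, and let $g=\gcd\big(q(S,\Gamma),q(S,Y)\big)$. Writing $n_\Gamma/n_Y=(n_\Gamma/n_S)(n_S/n_Y)$, we see that

$$N\le q(Y,\Gamma)\le p\,q(S,\Gamma)/g<2pN/g .$$

Thus $g<2p$. Let $\Lambda$ be the least common multiple of the $q(S,\Gamma)$ over the heavy $\Gamma$. Then $\gcd(\Lambda,q(S,Y))$ divides $(2p-1)!$.

Identify $S$ with $\mathbb Z$. The set $F_0$ becomes a union of classes modulo $\Lambda$, and $Y$ becomes a class modulo $q(S,Y)$. It follows that $\mu_S(F_0\cap Y)\le(2p-1)!\,\mu_S(F_0)\,\mu_S(Y)$, which proves the lemma.

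### B. The Defect is Small.

For classes, put

$$h(X,Y)=h(n_X,n_Y)=q(X,Y)\,q(Y,X).$$

The moduli of $\mathcal A$ are distinct and $N$-spaced. Those of $\mathcal B$ are distinct and $\widetilde N$-spaced.

Call distinct $X,Y\in\mathcal A\triangle\mathcal B$ *partners* if $h(X,Y)<N$. Partners belong to opposite families. By (III.A.2), $X$ has at most one partner, which we denote by $X^*$. We say that partners *cross* if they meet and neither contains the other. In that case $q(X,X^*)$ and $q(X^*,X)$ are coprime and at least $2$, so $h(X,X^*)\ge6$.

Let $\mathcal V$ be obtained from $\mathcal A\triangle\mathcal B$ by deleting each class that is contained in its partner. The partner of a deleted class is kept, so $\mathcal V$ is nonempty. For $X\in\mathcal V$, write $\mathcal V_X=\mathcal V\setminus\{X,X^*\}$.

On real functions $u$ on $\mathcal V$, we use the norm given by

$$\|u\|^2=\sum_{X\in\mathcal V}u(X)^2/n_X .$$

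Define operators $L$ and $L_0$ by

$$Lu(X)=\sum_{Y\in\mathcal V_X}\frac{u(Y)}{q(X,Y)},\qquad L_0u(X)=\begin{cases}u(X^*)/q(X,X^*)&\text{if $X$ crosses $X^*$},\\0&\text{otherwise.}\end{cases}$$

In the orthonormal coordinates $u(X)/\sqrt{n_X}$, the entry $1/q(X,Y)$ becomes $h(X,Y)^{-1/2}$. Apply Proposition III.B.2 within each family and between the two families. We obtain

$$\|L\|\le2\eta(N),\qquad\text{while}\qquad 2.2\,\|L_0\|\le2.2/\sqrt6<0.9 . \tag{1}$$

To each $X\in\mathcal V$ we attach a class $S=S(X)$. If $X^*$ is a subclass of $X$ of index $2$, we take $S=X\setminus X^*$. Otherwise we take $S=X$. In either case Section A applies to $S$, and $\mu_S\le2\mu_X$. Put $f(X)=\mu_S(F)$. By (A.1),

$$f(X)\ge m(X)\ge\kappa . \tag{2}$$

By (II.A.3c), each point of $F\cap S$ lies in a member of $\mathcal A\triangle\mathcal B$ other than $X$. It therefore lies in $X^*$ or in a member of $\mathcal V_X$. So

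$$f(X)\le b(X)+\sum_{Y\in\mathcal V_X}\mu_S(F\cap Y), \tag{3}$$

where $b(X)=\mu_S(F\cap X^*)$, and $b(X)=0$ if there is no partner.

(4) **Lemma.** *If $f(X)\le b(X)+0.03f(X)+e$ with $e\ge0$, then $f(X)\le2.2\,L_0f(X)+4e$.*

PROOF. If $X$ crosses its partner, then (A.2) and (2) give $b(X)\le\frac12f(X)+L_0f(X)$. If $X^*\subset X$ has index at least $3$, then (A.3) with $p=1$ gives $b(X)\le\frac23f(X)$. In all other cases $b(X)=0$. Each of these bounds implies the assertion.

PROOF OF PROPOSITION II.A.4. Let $\mathbf 1$ be the constant function on $\mathcal V$. The sum in (3) is at most $2L\mathbf 1(X)$, so Lemma (4) gives $f\le2.2L_0f+8L\mathbf 1$. Taking norms and using (1) and (2), we get

$$\kappa\|\mathbf 1\|\le\|f\|\le80\|L\|\,\|\mathbf 1\| .$$

Hence $\kappa\le160\,\eta(N)$.

### C. Excluding a Small Defect.

Now assume $\widetilde N=N$, with $N$ large. Each family has at most $\kappa N$ members outside $\mathcal A\cap\mathcal B$. In particular $\kappa>0$. By Section B, we may assume that $\kappa$ is smaller than any given absolute constant.

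For $Y\in\mathcal V_X$, call the pair $X,Y$ *short* if $h(X,Y)<N^{4/3}$, and *long* otherwise. Pairs from the same family are long. Write $L=L_1+L_2$, where $L_1$ comes from the short pairs and $L_2$ from the long pairs. Then

$$\|L_1\|\le\sqrt{3\kappa},\qquad\|L_2\|\le C\sqrt\kappa\,N^{-1/7}+2\kappa . \tag{1}$$

The first bound follows from (III.B.1a). For the second, use (III.B.1b) on the heights in $[N^{4/3},N^2)$. The remaining entries are at most $1/N$ in orthonormal coordinates, and $|\mathcal V|\le2\kappa N$. In particular, $\|L\|\le C\sqrt\kappa$.

Call $X\in\mathcal V$ *good* if

$$\sum_{Y\in\mathcal V_X}\mu_X(Y)\le\frac1{100},$$

and *bad* otherwise. Put $v(X)=f(X)$ for good $X$, and $v(X)=0$ for bad $X$. For bad $X$ we have $100L\mathbf 1(X)>1$. Hence (B.2) gives, on all of $\mathcal V$,

$$m\le v+100L\mathbf 1,\qquad\mathbf 1\le v/\kappa+100L\mathbf 1 . \tag{2}$$

(3) **Lemma.** *On $\mathcal V$ we have $v\le2.2L_0v+C\,\big(Lv+L_2L\mathbf 1+L_1L_2\mathbf 1\big)$.*

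PROOF. Fix a good $X$, and write $S=S(X)$ and $f=f(X)$. Let $\mathcal Z$ be the set of the other members of $\mathcal V$ in the same family as $X$. Thus

$$\sum_{Z\in\mathcal Z}\frac1{q(X,Z)}\le\kappa . \tag{4}$$

We estimate the terms $\mu_S(F\cap Y)$ in (B.3). Each $Y\in\mathcal V_X$ is assigned to the first case that applies.

*CASE* 1: $Y$ is good. By (A.2) and (B.2), the term is at most $2\mu_X(Y)(f+v(Y))$. Since $X$ is good, these terms sum to at most $0.02f+2Lv(X)$.

*CASE* 2: $Y$ is bad and the pair $X,Y$ is long. The term is at most $2/q(X,Y)\le200\,L\mathbf 1(Y)/q(X,Y)$. These terms sum to at most $200\,L_2L\mathbf 1(X)$.

In the remaining cases, $Y$ is bad and the pair $X,Y$ is short. So $Y$ lies in the family opposite to $X$.

*CASE* 3: $L_2\mathbf 1(Y)\ge1/300$. As in Case 2, these terms sum to at most $600\,L_1L_2\mathbf 1(X)$.

*CASE* 4: $\mu_Y(X)\ge1/300$. Then $q(Y,X)\le300$, so $q(Y,S)\le600$. Since $h(X,Y)\ge N$, we also have $q(X,Y)\ge N/300$. By (A.3), the term is at most $Cf/N$. These terms sum to at most $C\kappa f$.

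*CASE* 5: None of the above. Let $\mathcal Z(Y)$ be the set of $Z\in\mathcal Z$ that form a short pair with $Y$. Since $Y$ is bad and Cases 3 and 4 do not apply,

$$\sum_{Z\in\mathcal Z(Y)}\mu_Y(Z)\ge\frac1{300}. \tag{5}$$

If $X$ crosses a bad partner, we include the term $b(X)$ in this case too, taking $Y=X^*$ and $\mathcal Z(Y)=\mathcal Z$. Then (5) still holds. Indeed, $X\notin\mathcal V_Y$, and the family of $Y$ contributes at most $\kappa$ to the sum that makes $Y$ bad.

Suppose $Z\in\mathcal Z(Y)$ meets $Y$. Let $W$ be the class of modulus $\gcd(n_Y,n_Z)$ that contains both. By (A.2),

$$\mu_S(F\cap Y)\le\mu_S(F\cap W)\le\frac{2\,(f+m(Z))}{q(X,W)} .$$

We have $\mu_Y(Z)=1/q(W,Z)$, and $q(X,Z)\le q(X,W)\,q(W,Z)$. Therefore

$$\mu_Y(Z)\,\mu_S(F\cap Y)\le\frac{2\,(f+m(Z))}{q(X,Z)} .$$

This also holds, trivially, if $Z$ misses $Y$. Summing over $Z$ and using (5), we obtain

$$\mu_S(F\cap Y)\le600\sum_{Z\in\mathcal Z(Y)}\frac{f+m(Z)}{q(X,Z)} .$$

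By (III.B.1a), at most two classes $Y$ form short pairs with both $X$ and a given $Z$. Allowing for the partner, each $Z$ belongs to at most three of the sets $\mathcal Z(Y)$. The pairs $X,Z$ are long. So (2) and (4) show that the terms of Case 5 sum to at most

$$C\,\big(\kappa f+Lv(X)+L_2L\mathbf 1(X)\big).$$

We now add the five cases. Since $\kappa$ is small, their total is at most $0.03f+e$, where

$$e=C\,\big(Lv+L_2L\mathbf 1+L_1L_2\mathbf 1\big)(X).$$

If $X$ crosses a bad partner, then $b(X)$ has been included, and (B.3) gives $f\le2e$. Otherwise $L_0f(X)=L_0v(X)$, and Lemma B.4 gives $f\le2.2L_0v(X)+4e$. This proves the lemma.

PROOF OF PROPOSITION II.A.5. Take norms in Lemma (3). By (1) and (B.1),

$$\|v\|\le\big(0.9+C\sqrt\kappa\big)\|v\|+C\kappa\,\big(\sqrt\kappa+N^{-1/7}\big)\|\mathbf 1\| .$$

Since $\kappa$ is small, it follows that $\|v\|/\kappa\le C(\sqrt\kappa+N^{-1/7})\|\mathbf 1\|$. The second inequality in (2) now yields

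$$\|\mathbf 1\|\le C\big(\sqrt\kappa+N^{-1/7}\big)\|\mathbf 1\| .$$

But $\|\mathbf 1\|>0$, and $\kappa\le160\,\eta(N)$ tends to zero. For large $N$ this is a contradiction.

Both propositions are proved, and Theorems I.B.1 and I.B.2 follow as in Section II.B.
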